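\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wt}{\widetilde}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BQP}{\mathsf{BQP}}
\newcommand{\poly}{\mathsf{poly}}
\DeclareMathOperator{\spar}{sp}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}

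\title{The Price of Properness in Agnostic Quantum Learning\\ of Fourier-Sparse Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caro, Hinsche, Ioannou, Nietner, and Sweke showed that quantum examples allow for efficient agnostic learning under uniform inputs, in a way that a classical client can verify under suitable promises. For parities, their learner is proper and has approximation factor $1$. For Boolean functions with $k$ non-zero Fourier coefficients, it is improper and has factor $2$. We determine how much of this gap can be closed. The factor can be lowered to $1$, but properness costs a factor of $k^{1-o(1)}$.

Concretely, for every constant $\xi>0$, no quantum algorithm running in time polynomial in $n$, $k$, and $1/\varepsilon$ is a proper $k^{1-\xi}$-agnostic learner for this class, unless $\NP\subseteq\BQP/\poly$. The exponent is optimal, since factor $8k$ is achievable. Under the weaker assumption $\NP\not\subseteq\BQP$, we rule out factor $k^{1/2-\xi}$. Both bounds hold for deterministic labels that satisfy the promises used for verification, and even if the learner receives the entire truth table. The proof also gives an unconditional example: a Fourier-$k$-sparse integer-valued function that is Boolean outside a $k^{-1+\xi}$ fraction of inputs, but is $k^{-\xi}$-far from every Fourier-$k$-sparse Boolean function.
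\end{abstract}

\tableofcontents

\section{Introduction}

A client who delegates a learning task usually names a class of models against which the result is to be judged. Often the client would also like to receive a member of that class, because the class was chosen for the form of its models. A learner that returns such a member is called \emph{proper}. In agnostic learning, where no model needs to fit the data well, this requirement can change the computational problem considerably.

Caro et al.~\cite{CHI24} initiated the classical verification of quantum learning with two benchmark classes. For parities, they gave a proper quantum learner whose error exceeds the optimum by at most $\varepsilon$. For Boolean functions with $k$ non-zero Fourier coefficients, they gave an improper learner whose error is at most twice the optimum plus $\varepsilon$. Both learners start from an estimate of the Fourier spectrum, and both can be verified under the same promises. They asked whether the factor $2$ can be removed \cite[Section~1.5]{CHI24}. More ambitiously, one may hope that the full guarantee for parities extends to every $k$. Indeed, the best real-valued $k$-sparse approximation is easy to find: one keeps the $k$ largest coefficients.

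Our main result is that this hope fails almost as badly as it can. If the data are within error $1/(8k)$ of a Fourier-$k$-sparse Boolean function, rounding the spectrum recovers that function. We show that at error $k^{-1+\xi}$, it is already $\NP$-hard, under non-uniform reductions, to find any member of the class with error $k^{-\xi}$. We also answer the question about the factor $2$ positively. Thus properness is the only part of the guarantee for parities that does not extend.

\subsection{Framework}

\paragraph{Agnostic learning:}
Let $\mathcal D$ be a distribution over labeled examples in $\{0,1\}^n\times\{0,1\}$ with uniform input marginal. Let $\cS_k$ be the class of all $h:\{0,1\}^n\to\{0,1\}$ such that $(-1)^h$ has at most $k$ non-zero Fourier coefficients. We write $\err(h)$ for the misclassification probability under $\mathcal D$, and $\opt=\min_{h\in\cS_k}\err(h)$. An \emph{$\alpha$-agnostic learner} outputs, with probability at least $1-\delta$, an efficiently evaluable hypothesis $h$ with
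\[
\err(h)\le\alpha\cdot\opt+\varepsilon .
\]
It is \emph{proper} if $h\in\cS_k$. An improper learner may output a randomized hypothesis. We call a learner \emph{efficient} if it runs in time polynomial in $n$, $k$, $1/\varepsilon$, and $1/\delta$.

\paragraph{Quantum data:}
For a deterministic labeling $f$, a quantum example is the state $2^{-n/2}\sum_x|x,f(x)\rangle$ \cite{BJ98}. For general $\mathcal D$, a \emph{mixture-of-superpositions example} \cite{CHI24} is a quantum example for a fresh random $f$, whose values are drawn independently from the conditional label distributions. A quantum statistical query (QSQ) returns the expectation of an observable of norm at most $1$ in this state, up to a tolerance. Efficient algorithms use efficiently implementable observables and inverse-polynomial tolerances.

\paragraph{Interactive verification:}
In the model of \cite{GRSY21,CHI24}, a classical verifier with random examples or statistical queries interacts with a prover that has quantum data. With the honest prover, the verifier should output a hypothesis meeting the learning guarantee. With any prover, it should accept a bad hypothesis with probability at most $\delta$. Let $\phi(x)\in[-1,1]$ be the conditional expectation of the label, written as a sign. The protocols of \cite{CHI24} assume, for known $\vartheta,a,b$, that
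\begin{equation}\label{eq:promise}
\hat\phi(s)\neq0\ \Rightarrow\ |\hat\phi(s)|\ge\vartheta,
\qquad\text{and}\qquad
a^2\le\E[\phi^2]\le b^2 .
\end{equation}
In an efficient protocol, both the verifier and the honest prover are efficient, and their running times may also be polynomial in $1/\vartheta$.

\subsection{Overview of the Main Results}

Our first and main result is a lower bound on the approximation factor of proper learners.

\begin{theorem}[Hardness of proper Fourier-sparse learning -- Informal]\label{thm:main}
Fix $\xi\in(0,1/2)$.
\begin{enumerate}
\item Unless $\NP\subseteq\BQP/\poly$, there is no efficient proper $k^{1-\xi}$-agnostic quantum learner for $\cS_k$. This remains true if the Boolean hypothesis may have $k+k^{1-\xi}$ non-zero coefficients.
\item Unless $\NP\subseteq\BQP$, there is no efficient proper $k^{1/2-\xi}$-agnostic quantum learner for $\cS_k$.
\end{enumerate}
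Both statements hold for deterministic labels that satisfy \eqref{eq:promise} with $\vartheta=1/k$ and $a=b=1$, and for learners that receive the whole truth table. They also apply to efficient verifier--prover pairs.
\end{theorem}

The hard truth tables have length at most $2k$, so the obstacle lies entirely in the computation. Our second result shows that the exponent in Point~1 is optimal, and that the obstacle disappears for improper learners.

\begin{theorem}[Upper bounds -- Informal]\label{thm:upper}
From mixture-of-superpositions examples or QSQs, the class $\cS_k$ has
\begin{enumerate}
\item an efficient proper $8k$-agnostic learner, and
\item an efficient improper $1$-agnostic learner. Under \eqref{eq:promise}, and for $\varepsilon\ge8\sqrt{k(b^2-a^2)}$, this guarantee can be classically verified with a single message.
\end{enumerate}
\end{theorem}

Both algorithms are short consequences of known techniques. Table~\ref{tab:results} compares the resulting picture with the earlier one.

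\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Task & Factor in \cite{CHI24} & Factor achieved here & Factor ruled out here\\
\hline
Parities, proper & $1$ & -- & --\\
$\cS_k$, improper & $2$ & $1$ (Theorem~\ref{thm:improper}) & --\\
$\cS_k$, proper & -- & $8k$ (Proposition~\ref{prop:proper}) & $k^{1-\xi}$ (Corollary~\ref{cor:learning})\\
\hline
\end{tabular}
\caption{\textbf{Approximation factors for efficient agnostic quantum learning with uniform inputs.} The last column assumes $\NP\not\subseteq\BQP/\poly$.}
\label{tab:results}
\end{table}

The construction also has a consequence that needs no complexity assumption.

\begin{theorem}[An almost Boolean sparse function that cannot be repaired]\label{thm:example}
For every $\xi\in(0,1/2)$ and infinitely many $k$, there is an integer-valued function on a Boolean cube that has at most $k$ non-zero Fourier coefficients, equals $\pm1$ outside a $k^{-1+\xi}$ fraction of inputs, and disagrees with every $\pm1$-valued function with at most $k$ non-zero coefficients on more than a $k^{-\xi}$ fraction of inputs.
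\end{theorem}

\subsection{Related Work}

\paragraph{Quantum agnostic learning and its verification:}
The closest work is \cite{CHI24}. Later papers treat noisy quantum devices \cite{MSD24} and the query complexity of resource-constrained verifiers \cite{CEH24}. Agnostic boosting gives improper quantum learners for decision trees \cite{CTB24} and for several classes of phase states \cite{ADGO25}. Classically, membership queries suffice for improper $1$-agnostic learning of functions with small Fourier $\ell_1$-norm \cite{GKK08,KK09,Fel10}. Our improper learner adapts the convex optimization approach of Gopalan, Kalai, and Klivans \cite{GKK08}. We choose the objective so that the data enter through a single estimate of the spectrum, which is what the protocols of \cite{CHI24} certify.

\paragraph{Fourier-sparse Boolean functions:}
Gopalan et al.~\cite{GOS11} proved that the coefficients of these functions lie on a coarse grid, and gave a tester for sparsity. Haviv and Regev \cite{HR16} bounded the number of such functions in a Hamming ball. Our result shows that finding even one of them is hard shortly beyond the unique decoding radius. Exact quantum learning of the class is studied in \cite{ACL21,Ye26}. Euclidean distance to real-valued sparse functions can be estimated efficiently \cite{KM93,YZ20}. Theorem~\ref{thm:example} may be contrasted with stability theorems such as \cite{FKN02}, by which an almost Boolean function of degree one is close to a Boolean function of degree one.

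\paragraph{Hardness of proper learning:}
Proper agnostic learning of parities is $\NP$-hard for arbitrary input distributions \cite{Has01}, but is easy in our setting. With membership queries, $\NP$-hardness of proper learning is known for DNF formulas \cite{Fel09} and decision trees \cite{KST23}. For those classes, minimizing the size of a given function is already hard, whereas the Fourier sparsity of a truth table is computed by one transform. Hardness of sparse approximation \cite{Nat95} concerns general dictionaries, not a fixed orthonormal basis. We know of no earlier hardness result for proper agnostic learning of $\cS_k$ with uniform inputs from quantum examples or membership queries, even for $\alpha=1$.

\subsection{Techniques and Proof Overview}

\paragraph{Hiding an instance in one fiber:}
It is $\NP$-hard to decide whether an integer function $q$ can be made non-negative while a prescribed set of its Fourier coefficients stays fixed. This is a restatement of triangle decomposition \cite{Col84}. We build a large $k$-sparse function $P$ that is Boolean except on one tiny fiber, where it contains $q$. A solution repairs this fiber, and it changes only Fourier coefficients that are already counted in $k$. The work lies in showing that, without a solution, every repair changes many inputs.

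\paragraph{Exponent $1/2$:}
If all $k$ coefficients of $P$ have magnitude about $k^{-1/2}$ or more, then every $k$-sparse function much closer than $k^{-1/2}$ has the same spectrum as $P$. We choose this spectrum so that the prescribed coefficients of a fiber depend affinely on its position in a subcube. The other fibers then determine them. By Parseval's identity, this argument cannot reach distances beyond order $k^{-1/2}$.

\paragraph{Exponent $1$:}
At distance $k^{-\xi}$, a hypothesis may delete many coefficients and use the savings elsewhere. We therefore show that every false repair \emph{creates} nearly $k$ new coefficients. This takes two ingredients. The first is a large set $Z$ of unused frequencies, which meets the spectrum of every small modification in proportion to its size. Random frequency sets play a similar role in compressed sensing \cite{CRT06}. To exclude accidental cancellations, we enlarge $Z$ by a maximality argument like that of \cite{GLM16}.

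The second ingredient excludes modifications with a small spectrum, such as indicators of affine subspaces. We fill a random-looking family of fibers entirely with zeros or entirely with ones. Their sums can change in only one direction, and no sparse modification respects all these signs. The difficulty is that the sign pattern must itself have no Fourier mass on $Z$. The pigeonhole principle, used as in partial coloring \cite{Bec81}, gives such a pattern, but only outside a small exceptional set. We superpose several patterns with disjoint supports and show that their exceptional sets overlap too little to matter. These objects depend only on the instance size, and they form the advice of the reduction.

\subsection{Directions for Future Work}

We do not know how to construct the advice efficiently. Doing so would give the optimal exponent under $\NP\not\subseteq\BQP$. Moreover, our lower bounds use inverse-polynomial $\varepsilon$, and they allow the hypothesis at most $(1+o(1))k$ coefficients. They leave open what is achievable for constant $\varepsilon$, and what is achievable with Boolean hypotheses of sparsity $2k$ or $\poly(k)$.

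\subsection{Structure of the Paper}

Section~\ref{sec:prelim} fixes notation and states the results we import. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:half} sets up the reduction and obtains exponent $1/2$. Section~\ref{sec:optimal} obtains the optimal exponent. Section~\ref{sec:consequences} derives Theorems~\ref{thm:main} and~\ref{thm:example}.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Boolean Fourier Analysis}

We identify $\{0,1\}^n$ with $\F^n$ and write $\chi_s(x)=(-1)^{s\cdot x}$. For $F:\F^n\to\mathbb R$, set
\[
\wt F(s)=\sum_xF(x)\chi_s(x),\qquad \hat F=2^{-n}\wt F,\qquad
\spec(F)=\{s:\wt F(s)\ne0\},\qquad \spar(F)=|\spec(F)| .
\]
The norms $\|\cdot\|_p$ are unnormalized, so Parseval's identity reads $\|\wt F\|_2^2=2^n\|F\|_2^2$. Inner products are normalized: $\langle F,G\rangle=\E[FG]$. We write $\dist(f,h)=\Prob_x[f(x)\ne h(x)]$, and $\log$ has base $2$.

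We use the granularity theorem of \cite{GOS11} in the following slightly weakened form.

\begin{lemma}[\cite{GOS11}]\label{lem:granular}
If $g:\F^n\to\{-1,1\}$ and $\spar(g)\le k$, then every $\hat g(s)$ is an integer multiple of $2^{-\lfloor\log k\rfloor}$.
\end{lemma}

\subsection{Spectrum Estimates}

A \emph{$\tau$-estimate} of a function $\phi$ is a list of frequencies and values that approximates every $\hat\phi(s)$ within $\tau$. Unlisted frequencies have value $0$.

\begin{lemma}[\cite{GL89,KM93,CHI24}]\label{lem:estimate}
Let $\tau,\delta\in(0,1)$. In each of the following settings, a $\tau$-estimate of $\phi:\F^n\to[-1,1]$ can be obtained with probability $1-\delta$ in time $\poly(n,1/\tau,\log(1/\delta))$:
\begin{enumerate}
\item[(a)] from classical queries to $\phi$;
\item[(b)] from $O(\tau^{-4}\log(2/(\delta\tau)))$ mixture-of-superpositions examples, or from QSQs.
\end{enumerate}
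Moreover, assume \eqref{eq:promise} and $\tau\ge2\sqrt{b^2-a^2}$. Then there is an efficient one-message protocol in which the honest prover is accepted with probability $1-\delta$, and no prover makes the classical verifier accept without a $\tau$-estimate with probability more than $\delta$.
\end{lemma}

\begin{proof}
Part (a) is the Goldreich--Levin/Kushilevitz--Mansour algorithm. Part (b) follows from \cite[Corollary~5 and Theorem~6]{CHI24}. The former assumes $\tau>2^{2-n/2}$. Otherwise $2^n\le16/\tau^2$, and all coefficients can be estimated directly from measured examples.

The protocol is that of \cite[Section~6.3]{CHI24}. The prover finds $\spec(\phi)$ from a $(\vartheta/3)$-estimate and sends it. The verifier rejects sets with more than $\vartheta^{-2}$ elements. It estimates each listed coefficient within $\tau^2\vartheta^2/16$, which determines the sum of their squares within $\tau^2/8$. It accepts if the estimated sum is at least $a^2-\tau^2/8$. The honest list passes. For any list that passes, the unlisted weight is at most $b^2-a^2+\tau^2/4\le\tau^2$.
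\end{proof}

\section{Agnostic Learning from a Spectrum Estimate}\label{sec:upper}

We first show what rounding achieves. Recall that a hypothesis whose output sign has mean $g(x)$ on input $x$ has error $(1-\langle\phi,g\rangle)/2$.

\begin{proposition}[Formal statement of Theorem~\ref{thm:upper}, Point 1]\label{prop:proper}
From a $1/(5k)$-estimate of $\phi$, one can compute in classical polynomial time an $h\in\cS_k$ with $\err(h)\le8k\cdot\opt$.
\end{proposition}

\begin{proof}
Round each value to the nearest multiple of $2^{-\lfloor\log k\rfloor}$. Check that the resulting Fourier polynomial has at most $k$ terms and, by expanding its square, that it is $\pm1$-valued. If so, output it. Otherwise output a constant.

If $\opt>1/(8k)$, any output in $\cS_k$ suffices. Otherwise let $g$ be the sign version of an optimal hypothesis. For every $s$,
\[
|\hat\phi(s)-\hat g(s)|\le\E|\phi-g|=2\opt\le\frac1{4k}.
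\]
So the estimate is within less than $1/(2k)$ of $\hat g$, and rounding recovers $g$ by Lemma~\ref{lem:granular}.
\end{proof}

Without the properness requirement, a coarser estimate gives the optimal factor.

\begin{theorem}[Formal statement of Theorem~\ref{thm:upper}, Point 2]\label{thm:improper}
Let $\varepsilon,\delta\in(0,1)$ and $\tau=\varepsilon/(4\sqrt k)$. From a $\tau$-estimate of $\phi$, and with no further data, a classical algorithm can compute with probability $1-\delta$ a randomized hypothesis $h$ with $\err(h)\le\opt+\varepsilon$. Its running time is polynomial in $n$, $k$, $1/\varepsilon$, $\log(1/\delta)$, and the length of the estimate.
\end{theorem}

\begin{proof}
Let $\mathcal K=\{w:\|\hat w\|_1\le\sqrt k\}$. By Cauchy--Schwarz, $\mathcal K$ contains the sign version $g$ of an optimal hypothesis. Define
\[
\psi(z)=\frac{(|z|-1)_+^2}{\varepsilon},\qquad \Psi(w)=\E[\psi(w)]-\langle\phi,w\rangle .
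\]
Then $\Psi(g)=-\langle\phi,g\rangle$. Let $\bar w$ be $w$ clipped to $[-1,1]$. Since $(|z|-1)_+\le\psi(z)+\varepsilon/4$,
\[
\langle\phi,\bar w\rangle\ge\langle\phi,w\rangle-\E(|w|-1)_+\ge-\Psi(w)-\varepsilon/4 .
\]
It therefore suffices to find $w$ with $\Delta(w):=\Psi(w)-\Psi(g)\le7\varepsilon/4$, and to output a random sign with mean $\bar w(x)$.

We use the Frank--Wolfe method \cite{FW56,Jag13}, starting at $w=0$, where $\Delta\le1$. The function $\Psi$ is convex with gradient $\nabla=\psi'(w)-\phi$. For $w\in\mathcal K$, the known function $\psi'(w)$ is bounded by $2\sqrt k/\varepsilon$. Rescaling and applying Lemma~\ref{lem:estimate}(a) gives a $\tau$-estimate of it, and hence a $2\tau$-estimate of $\nabla$. Let $v=\pm\sqrt k\,\chi_s$ minimize the estimated inner product with $\nabla$. Then
\[
\langle\nabla,v\rangle\le\langle\nabla,g\rangle+4\tau\sqrt k=\langle\nabla,g\rangle+\varepsilon .
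\]
Set $w'=(1-\eta)w+\eta v$ with $\eta=\varepsilon^2/(16k)$. As $\psi'$ is $(2/\varepsilon)$-Lipschitz and $|v-w|\le2\sqrt k$,
\[
\Delta(w')\le\Delta(w)+\eta\langle\nabla,v-w\rangle+\frac{4k\eta^2}{\varepsilon}
\le(1-\eta)\Delta(w)+\frac54\eta\varepsilon .
\]
After $\lceil\eta^{-1}\ln(4/\varepsilon)\rceil$ steps we have $\Delta\le7\varepsilon/4$. Each step adds at most one Fourier term, and a union bound covers the calls to Lemma~\ref{lem:estimate}(a).
\end{proof}

Together with Lemma~\ref{lem:estimate}, these two results prove Theorem~\ref{thm:upper}.

\section{Hardness of Proper Fourier-Sparse Approximation}\label{sec:half}

This section describes a construction shared by both lower bounds and then proves the simpler of the two.

\subsection{Non-Negative Functions with Prescribed Coefficients}

It is $\NP$-complete to decide whether the edges of a tripartite graph, given with its three parts, can be partitioned into triangles \cite{Col84}. Such a graph is a \emph{yes-instance}, and any other is a \emph{no-instance}. The problem can be viewed as asking for a three-dimensional table with prescribed line sums, as in \cite{IJ94}. We need its Fourier form.

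Adding isolated vertices, let each part be $\F^\ell$, of size $V=2^\ell\ge4$. Put
\[
\Gamma=(\F^\ell)^3,\qquad L=|\Gamma|=V^3,\qquad
\Sigma=\{(\sigma_1,\sigma_2,\sigma_3)\in\Gamma:\ \sigma_1=0\text{ or }\sigma_2=0\text{ or }\sigma_3=0\}.
\]
In a yes-instance, each vertex has equally many neighbors in the two other parts. We assume that this holds. If it does not, replace the graph by a $6$-cycle that visits the three parts in cyclic order, which is a no-instance with this property.

\begin{lemma}\label{lem:base}
From the graph one can compute in polynomial time a function $q:\Gamma\to\Z$ with $\|q\|_\infty\le L$ such that:
\begin{enumerate}
\item[(a)] in a yes-instance, some $z:\Gamma\to\{0,1\}$ satisfies $\wt z=\wt q$ on $\Sigma$;
\item[(b)] in a no-instance, no $z:\Gamma\to\Z_{\ge0}$ satisfies $\wt z=\wt q$ on $\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_{12},E_{13},E_{23}$ be the adjacency matrices between the parts. Let $D_c(i_c)$ be the number of neighbors that vertex $i_c$ of part $c$ has in either other part, and let $m$ be the common number of ones in the three matrices. Write $\delta_c=\one[i_c=0]$ and define
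\begin{align*}
q(i_1,i_2,i_3)={}&E_{12}(i_1,i_2)\delta_3+E_{13}(i_1,i_3)\delta_2+E_{23}(i_2,i_3)\delta_1\\
&-D_1(i_1)\delta_2\delta_3-D_2(i_2)\delta_1\delta_3-D_3(i_3)\delta_1\delta_2+m\,\delta_1\delta_2\delta_3 .
\end{align*}
Then $|q|\le3+3V+V^2\le L$. Summing over $i_3$ leaves $E_{12}$, and likewise for the other coordinates. Two functions have the same three such marginals exactly when their transforms agree on $\Sigma$. Finally, a non-negative integer function with marginals $E_{12},E_{13},E_{23}$ is precisely the indicator of a triangle partition.
\end{proof}

\subsection{Embedding the Instance in a Boolean Function}\label{sec:embedding}

Fix an even integer $A\ge60$. Let $N=L^A=2^t$ and $Y=\F^t$. From now on, $A$ is a constant and $L$ is sufficiently large in terms of $A$, which can be arranged by padding the graph. In particular, $t=A\log L=L^{o(1)}$.

Let $\Omega=\Gamma\times\F^{2\log L}$, so $|\Omega|=L^3$. We write its elements as $u=(i,j)$ and also read $j$ as an integer in $\{0,\dots,L^2-1\}$. Let $\cC=\Sigma\times\{0\}\subseteq\Omega$. Our functions are defined on triples
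\[
(u,r,y)\in\Omega\times\Omega\times Y=\F^n,\qquad 2^n=L^6N .
\]
A \emph{fiber} is the set of inputs with a fixed pair $(r,y)$.

\begin{definition}[Tables and their functions]\label{def:table}
A \emph{table} for $q$ consists of a point $y_0\in Y$ and a function $T:\Gamma\times\cC\times Y\to\Z$ such that $T(\cdot,0,y_0)=q$, all other values lie in $\{0,\dots,L^2\}$, and $T(\cdot,r,\cdot)$ is identically zero for all but at most two $r$. Given a table and a \emph{mask} $\mu:Y\to\{-1,1\}$, define
\[
P((i,j),r,y)=
\begin{cases}
\tfrac12\bigl(1+\mu(y)\chi_r(i,j)\bigr)&\text{if }r\notin\cC,\\
\one[j<T(i,r,y)]&\text{if }r\in\cC\text{ and }(r,y)\ne(0,y_0),\\
q(i)\,\one[j=0]&\text{if }(r,y)=(0,y_0).
\end{cases}
\]
Let $f:\F^n\to\{0,1\}$ be obtained from $P$ by setting the fiber $(0,y_0)$ to zero.
\end{definition}

For any function $F$ on this domain and $\omega,\pi\in\Omega$, define the \emph{row}
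\[
F_{\omega,\pi}(y)=\sum_{u,r}\chi_\omega(u)\chi_\pi(r)F(u,r,y).
\]
There are $L^6$ rows, and $\wt F(\omega,\pi,s)=\wt{F_{\omega,\pi}}(s)$. Thus $\spar(F)$ is the sum of the sparsities of the rows. We call a row \emph{constrained} if $\omega\in\cC$ and \emph{free} otherwise. Orthogonality of characters gives
\begin{align}
P_{\omega,\pi}(y)&=\frac{L^3}{2}\chi_\pi(\omega)\mu(y)+\sum_{r\in\cC}\sum_u\chi_\omega(u)\chi_\pi(r)P(u,r,y)
&&(\omega\notin\cC),\label{eq:free}\\
P_{(\sigma,0),\pi}(y)&=c_{\sigma,\pi}+\sum_{r\in\cC}\sum_i\chi_\sigma(i)\chi_\pi(r)T(i,r,y)
&&(\sigma\in\Sigma),\label{eq:constrained}
\end{align}
where $c_{\sigma,\pi}$ is an integer constant. Only the first term of \eqref{eq:free} depends on $\mu$. The sparsity parameter counts all frequencies in the free rows, and the occupied frequencies in the constrained rows:
\begin{equation}\label{eq:k}
k=(L^3-|\cC|)L^3N+\sum_{\omega\in\cC,\ \pi\in\Omega}\spar(P_{\omega,\pi}).
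\end{equation}
Given the table and the mask, both $k$ and the truth table of $f$ can be computed in time $\poly(L)$.

\begin{lemma}\label{lem:embedding}
For every table and every mask, the following hold.
\begin{enumerate}
\item[(a)] We have $\spar(P)\le k$, $\ 2^{n-1}\le k\le2^n$, $\ L\le k^{1/A}$, and $\|P-f\|_1\le L^2$.
\item[(b)] If $h:\F^n\to\{0,1\}$ and $\dist(f,h)\le L^{-3}$, then $\spar((-1)^h)=\spar(h)$.
\item[(c)] In a yes-instance, $\dist(f,\cS_k)\le L/k$.
\item[(d)] In a no-instance, let $h:\F^n\to\{0,1\}$ be arbitrary and put $d=h-P$. For some $\sigma\in\Sigma$, the function
\[
e_\sigma(y)=\sum_{i:\,\chi_\sigma(i)=1}\ \sum_jd((i,j),0,y)
\]
is non-zero at $y_0$. Moreover, $e_\sigma$ is a linear combination of constrained rows of $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:k}, $|\cC|\le L$, and $\|q\|_1\le L^2$.

For (b), the mean of $f(\cdot,r,\cdot)$ is $1/2$ for $r\notin\cC$, and is $0$ for all but at most two $r\in\cC$. Since $|\cC|=V^3-(V-1)^3\ge37$, we get $1/4\le\E f\le1/2-16L^{-3}$. So $\E h$ is neither $0$ nor $1/2$, and $h$ and $1-2h$ have the same spectrum.

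For (c), take $z$ from Lemma~\ref{lem:base}(a). Let $g$ equal $P$, except that it equals $z(i)\one[j=0]$ on the fiber $(0,y_0)$. Then $g$ is Boolean and has the same constrained rows as $P$, so $\spar(g)\le k$. It differs from $f$ on at most $L$ inputs. By (a) and (b), $g\in\cS_k$ and $\dist(f,g)\le L/k$.

For (d), the function $z(i)=\sum_jh((i,j),0,y_0)$ is non-negative and integer-valued, and
\[
\wt z(\sigma)-\wt q(\sigma)=2e_\sigma(y_0)-e_0(y_0).
\]
Since $0\in\Sigma$, Lemma~\ref{lem:base}(b) shows that the numbers $e_\sigma(y_0)$, $\sigma\in\Sigma$, cannot all vanish. Finally,
\[
e_\sigma=\frac1{2L^3}\sum_\pi\bigl(d_{(0,0),\pi}+d_{(\sigma,0),\pi}\bigr).\qedhere
\]
\end{proof}

\subsection{A Deterministic Reduction with Exponent \texorpdfstring{$1/2$}{1/2}}

\begin{theorem}\label{thm:half}
For every $\xi\in(0,1/2)$, a deterministic polynomial-time algorithm maps each tripartite graph to a truth table $f:\F^n\to\{0,1\}$ and an integer $k\in[2^{n-1},2^n]$ such that:
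\begin{itemize}
\item in a yes-instance, $\dist(f,\cS_k)\le k^{-1+\xi}$;
\item in a no-instance, $\dist(f,\cS_k)>k^{-1/2-\xi}$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $A\ge60/\xi$. Let $Y_0\subseteq Y$ be spanned by the first $t/2-2$ coordinates, so that $N_0:=|Y_0|=\sqrt N/4$. Put $y_0=0$ and
\[
T(i,0,y)=L|y|+q(i)\qquad(y\in Y_0),
\]
where $|y|$ is the Hamming weight. Set all other entries to zero. For $y\in Y_0\setminus\{0\}$ the entries lie in $[0,L(t+1)]$, so this is a table. Let $\mu(y)=(-1)^{y_1y_2+\dots+y_{t-1}y_t}$, which satisfies $|\wt\mu(s)|=\sqrt N$ for all $s$. The claim for yes-instances follows from Lemma~\ref{lem:embedding}(a),(c).

We next bound the coefficients of $P$ from below. By \eqref{eq:free}, every unnormalized coefficient in a free row has magnitude at least
\[
L^3\sqrt N/2-L^3N_0\ge N_0/2 .
\]
In particular, $\spar(P)=k$. By \eqref{eq:constrained}, each constrained row is an integer combination of $1$, $\one_{Y_0}$, and the functions $y_b\one_{Y_0}$ with $b\le t/2-2$. Its unnormalized coefficients are therefore multiples of $N_0/2$. Its spectrum contains only frequencies with at most one $1$ among the first $t/2-2$ coordinates.

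Consider a no-instance. Suppose that $h\in\cS_k$ differs from $f$ on at most $\sqrt N/9$ inputs. Then $d=h-P$ has $\|d\|_1<N_0/2$, so adding $d$ cannot cancel any coefficient of $P$. By Lemma~\ref{lem:embedding}(b), $\spar(h)\le k$. Hence $\spec(h)=\spec(P)$, and $\spec(d)\subseteq\spec(P)$.

Each constrained row of $d$ thus restricts to a real polynomial of degree at most one on $Y_0$. A non-zero polynomial of this kind is non-zero on at least half of $Y_0$. But each row of $d$ has support of size at most $\|d\|_1<N_0/2$. So all constrained rows vanish at $y_0$, contradicting Lemma~\ref{lem:embedding}(d). We conclude that
\[
\dist(f,\cS_k)>\frac{1}{9L^6\sqrt N}\ge L^{-4}k^{-1/2}\ge k^{-1/2-\xi}.\qedhere
\]
\end{proof}

\section{The Optimal Exponent}\label{sec:optimal}

We now replace the table by one that resists far larger modifications.

\begin{theorem}\label{thm:optimal}
For every $\xi\in(0,1/2)$, a randomized polynomial-time algorithm with polynomial-length advice maps each tripartite graph to a truth table $f:\F^n\to\{0,1\}$ and an integer $k\in[2^{n-1},2^n]$ such that:
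\begin{itemize}
\item in a yes-instance, $\dist(f,\cS_k)\le k^{-1+\xi}$ always holds;
\item in a no-instance, with probability at least $0.99$, every Boolean $h$ with $\dist(f,h)\le k^{-\xi}$ has $\spar((-1)^h)>k+k^{1-\xi}$.
\end{itemize}
The advice depends only on $\xi$ and the number of vertices.
\end{theorem}

We keep the parameters $A,L,N,t$ of Section~\ref{sec:embedding}. In the next two subsections all functions are defined on $Y$. A function \emph{avoids} a set $Z$ of frequencies if its transform vanishes on $Z$. This property is preserved by linear combinations and by translations.

\subsection{Making Small Modifications Increase Sparsity}

Set $\gamma=L^{-50}$, and call $d:Y\to\Z$ \emph{small} if $\|d\|_1\le\gamma N$. A small function is a sum of $\gamma N$ terms, each zero or a signed point indicator. So there are at most $(2N+1)^{\gamma N}\le2^{(t+2)\gamma N}$ small functions.

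\begin{lemma}\label{lem:cost}
There is a set $Z\subseteq\F^t$ with $|Z|\le8AL^{-1/4}N$ and the following property. For every family $\mathcal Q$ of at most $L^7$ functions that avoid $Z$, there is a function $G:Y\to\Z$ with $\|G\|_\infty\le L$ such that
\begin{equation}\label{eq:cost}
\spar(G+Q+d)\ \ge\ \spar(G+Q)+\tfrac14L^{-1/4}\spar(d)-5t\gamma N
\end{equation}
for all $Q\in\mathcal Q$ and all small $d$.
\end{lemma}

\begin{proof}
\emph{Step 1: A set that meets the spectra of small functions.}
Include each frequency in $Z^0$ independently with probability $L^{-1/4}$. For fixed $d$, the binomial variable $X=|\spec(d)\cap Z^0|$ satisfies $\E e^{-X}\le\exp(-\frac12L^{-1/4}\spar(d))$. By Markov's inequality,
\begin{equation}\label{eq:hit}
|\spec(d)\cap Z^0|\ge\tfrac12L^{-1/4}\spar(d)-2t\gamma N
\end{equation}
fails with probability at most $e^{-2t\gamma N}$. By a union bound, it holds for all small $d$ with probability $1-o(1)$. Also, $|Z^0|\le2L^{-1/4}N$ with probability at least $1/2$. Fix $Z^0$ with both properties.

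\emph{Step 2: Enlarging the set.}
Let $B,B'$ be independent uniformly random functions from $Y$ to $\{0,\dots,L-1\}$. For a set $W$ of frequencies, let
\[
\kappa(W)=\Prob\bigl[\wt B=\wt{B'}\text{ on }W\bigr].
\]
The characters in $W$ are linearly independent, so they are linearly independent on some set of $|W|$ points. Given $B'$ and the other values of $B$, at most one choice of $B$ on these points gives equality. Hence $\kappa(W)\le L^{-|W|}$. On the other hand, $\wt B|_W$ takes at most $(2LN)^{|W|}$ values, so $\kappa(W)\ge N^{-2|W|}$.

Choose $Z\supseteq Z^0$ to maximize $\kappa(Z)L^{|Z|/2}$. Then
\[
L^{-|Z|/2}\ge\kappa(Z)L^{|Z|/2}\ge\kappa(Z^0)\ge L^{-2A|Z^0|},
\]
so $|Z|\le4A|Z^0|\le8AL^{-1/4}N$.

Let $G$ be distributed as $B-B'$ conditioned on avoiding $Z$. By Cauchy--Schwarz, zero is a most likely value for the difference of two independent identically distributed vectors. Thus, for every $W$ disjoint from $Z$ and every $v\in\mathbb R^W$, maximality gives
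\begin{equation}\label{eq:spread}
\Prob\bigl[\wt G|_W=v\bigr]\le\frac{\kappa(Z\cup W)}{\kappa(Z)}\le L^{-|W|/2}.
\end{equation}

\emph{Step 3: Counting cancellations.}
Fix $Q\in\mathcal Q$ and a small $d$. Let $X'$ be the number of frequencies in $\spec(d)\setminus Z$ at which $\wt G+\wt Q+\wt d$ vanishes. The variable $2^{X'}$ counts the subsets of these frequencies, so \eqref{eq:spread} yields
\[
\E\,2^{X'}\le(1+L^{-1/2})^{\spar(d)}\le2^{2L^{-1/2}\spar(d)} .
\]
Therefore $X'\le2L^{-1/2}\spar(d)+3t\gamma N$, except with probability $2^{-3t\gamma N}$. There are at most $2^{2t\gamma N}$ pairs $(Q,d)$, so some $G$ satisfies this bound for all of them.

The function $G+Q$ avoids $Z$. Adding $d$ creates a non-zero coefficient at every frequency in $\spec(d)\cap Z$ and destroys at most $X'$ coefficients. Now \eqref{eq:cost} follows from \eqref{eq:hit}, because $2L^{-1/2}\le\frac14L^{-1/4}$.
\end{proof}

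\subsection{Blocking Sparse Modifications}

Lemma~\ref{lem:cost} is useful only if $d$ has a large spectrum. To handle the remaining modifications, define the translation-invariant family
\[
\cF=\bigl\{d:Y\to\Z\ :\ d\ne0,\ \ \|d\|_\infty\le2L^3,\ \ \spar(d)\le L^{-7}N\bigr\}.
\]
The goal of this subsection is the following lemma.

\begin{lemma}\label{lem:block}
Let $Z\subseteq\F^t$ satisfy $|Z|\le8AL^{-1/4}N$. There are a point $y_0$ and functions $R,U:Y\to\{-1,0,1\}$, both avoiding $Z$, such that:
\begin{enumerate}
\item[(a)] $R(y_0)=-1$, $U(y_0)=1$, and $R(y)U(y)=0$ for all $y\ne y_0$;
\item[(b)] for every $d\in\cF$, there is a point $y\ne y_0$ with $d(y)R(y)>0$.
\end{enumerate}
\end{lemma}

We need two auxiliary facts. The first is the counting argument of Haviv and Regev \cite{HR16}, applied to integer-valued functions.

\begin{lemma}\label{lem:count}
Every $d\in\cF$ has support of size at least $L/4$. At most $2^{136t^2w/L}$ members of $\cF$ have support of size $w$.
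\end{lemma}

\begin{proof}
If $d\in\cF$ has support of size $w$, then Cauchy--Schwarz and Parseval give
\[
1\le\|d\|_\infty\le\|\hat d\|_1\le\sqrt{L^{-7}N}\cdot\sqrt{4L^6w/N}=2\sqrt{w/L}=:\rho .
\]
This proves the first claim. It also shows that $d/\rho$ is a convex combination of the zero function and the $2N$ signed characters. Draw $m=\lceil16\rho^2t\rceil\le68tw/L$ independent terms from this combination, and multiply their average by $\rho$. By Hoeffding's inequality, the result is within less than $1/2$ of $d$ everywhere, except with probability $2Ne^{-m/(8\rho^2)}<1$. Hence $d$ is determined, through rounding, by $w$ and one of at most $(2N+1)^m\le2^{2tm}$ sequences.
\end{proof}

The second fact says that sparse disjoint random sets are nearly independent, even on rare events. It is an inequality of Brascamp--Lieb type, proved by the usual tensorization argument (compare \cite[Chapter~9]{OD14}).

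\begin{lemma}\label{lem:disjoint}
Let $J\ge2$ and $p=2^{-J-2}/J$. Assign each point of $Y$ independently to exactly one of $X_0,X_1,\dots,X_J$, choosing each of $X_1,\dots,X_J$ with probability $p$. For all non-negative functions $g_1,\dots,g_J$ on subsets of $Y$,
\[
\E\prod_{j=1}^Jg_j(X_j)\le\prod_{j=1}^J\bigl(\E\,g_j(X_j)^2\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
First consider a ground set with one point. Let $I_j$ indicate that this point is in $X_j$, and put $\zeta_j=(I_j-p)/\sqrt{p(1-p)}$. After normalizing, we may write $g_j=m_j+s_j\zeta_j$ with $m_j^2+s_j^2=1$. Products of distinct indicators vanish. So for a set $K$ of $c\ge1$ indices,
\[
\Bigl|\E\prod_{j\in K}\zeta_j\Bigr|=(c-1)\Bigl(\frac p{1-p}\Bigr)^{c/2}.
\]
This is zero for $c=1$ and at most $2Jp$ for $c\ge2$. With $s=\max_j|s_j|$, expanding the product gives
\[
\E\prod_jg_j\le\sqrt{1-s^2}+2^J\cdot2Jp\,s^2=\sqrt{1-s^2}+\frac{s^2}2\le1 .
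\]
In general, condition on the assignments of all points but one and apply this inequality. It replaces each $g_j$ by its root mean square over that point. Repeating this for every point proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $J=48A$, and let $p$ be as in Lemma~\ref{lem:disjoint}. Both are constants. Put $\theta=L^{-1/6}$ and $H=L^{-1/5}N$. As $B$ ranges over all functions $Y\to\{0,1\}$,
\begin{equation}\label{eq:values}
\wt B|_Z\text{ takes at most }(2N+1)^{|Z|}\le2^H\text{ values.}
\end{equation}

Say that $S:Y\to\{-1,0,1\}$ \emph{blocks} $d$ if $d(y)S(y)>0$ for some $y$. A set $E\subseteq Y$ is \emph{exceptional} for $S$ if every $d\in\cF$ that $S$ does not block has more than half of its support in $E$. Call $X\subseteq Y$ \emph{good} if some $S$ supported in $X$ avoids $Z$ and has an exceptional set of size at most $\theta N$.

\emph{Step 1: A random set is good.}
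Let $X$ contain each point independently with probability $p$. Given $X$, let $B,B'$ be independent uniformly random $\{0,1\}$-valued functions supported in $X$, and put $S=B-B'$. The values $S(y)$ are independent, and each sign has probability $p/4$.

Build an exceptional set greedily. Start with $E=\emptyset$. As long as some unblocked $d\in\cF$ has at least half of its support outside $E$, add its support to $E$. If the final set has more than $\theta N$ points, then there is a sequence $d_1,\dots,d_m$ of unblocked functions whose support sizes $w_1,\dots,w_m$ sum to more than $\theta N$, and in which at least half of each support is new.

Fix a sequence with these support properties. Each new point blocks the corresponding function independently with probability $p/4$. So the whole sequence is unblocked with probability at most
\[
\exp\Bigl(-\frac p8\sum_cw_c\Bigr)\le e^{-p\theta N/16}\prod_ce^{-pw_c/16}.
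\]
By Lemma~\ref{lem:count},
\[
\sum_{d\in\cF}e^{-p|\operatorname{supp}d|/16}\le\sum_{w\ge L/4}2^{136t^2w/L}e^{-pw/16}\le\frac12 .
\]
Summing over sequences of every length, we find that $S$ has no exceptional set of size at most $\theta N$ with probability at most $e^{-p\theta N/16}$.

Given any $X$, the function $S$ avoids $Z$ with probability at least $2^{-H}$, by \eqref{eq:values}. If $X$ is not good, every such outcome lacks a small exceptional set. Hence
\[
\Prob[X\text{ is not good}]\le2^He^{-p\theta N/16}=o(1).
\]

\emph{Step 2: Making the exceptional sets overlap little.}
For each good $X$, fix a witnessing function $S_X$ and exceptional set $E_X$. For other $X$, set $S_X=0$ and $E_X=\emptyset$. Draw $X_0,\dots,X_J$ as in Lemma~\ref{lem:disjoint}, and draw independent uniform shifts $v_1,\dots,v_J\in Y$. Define
\[
R_j(y)=S_{X_j+v_j}(y+v_j),\qquad E_j=E_{X_j+v_j}+v_j .
\]
Each $X_j+v_j$ has the distribution of Step 1 and is independent of $v_j$. So with probability $1-o(1)$ all these sets are good. In that case $R_j$ is supported in $X_j$, avoids $Z$, and has exceptional set $E_j$.

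Fix $y$, and let $g(X)=\Prob_v[y+v\in E_{X+v}]$. Then $0\le g\le1$ and $\E g(X_j)\le\theta$. Apply Lemma~\ref{lem:disjoint} with $g_j=g$ for $j$ in a set $K$ of size $J/2$, and with $g_j=1$ otherwise. This gives
\[
\Prob[y\in E_j\text{ for all }j\in K]\le\theta^{J/4}=N^{-2}.
\]
By a union bound over $y$ and $K$, with probability $1-o(1)$ no point lies in $J/2$ or more of the $E_j$. Also $|X_0|\ge N/2$ with probability $1-o(1)$. Fix an outcome with all these properties.

Suppose that some $d\in\cF$ is blocked by none of the $R_j$. Then every $E_j$ contains more than half of its support. By averaging, some point lies in more than $J/2$ of the $E_j$, a contradiction. The $R_j$ have disjoint supports, so $R_1+\dots+R_J$ blocks every $d\in\cF$ at a point outside $X_0$.

\emph{Step 3: The distinguished point.}
Call $D\subseteq Y$ \emph{dissociated} if the map $B\mapsto\wt B|_Z$ is injective on indicators of subsets of $D$. By \eqref{eq:values}, such a set has at most $H$ points. Let $D_1$ be a maximal dissociated subset of $X_0$, and let $D_2$ be one of $X_0\setminus D_1$. Since $2H<|X_0|$, there is a point $y_0\in X_0\setminus(D_1\cup D_2)$.

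For $c=1,2$, maximality gives two distinct subsets of $D_c\cup\{y_0\}$ whose indicators have the same transform on $Z$. Exactly one of them contains $y_0$, because $D_c$ is dissociated. Their difference, suitably signed, is a $\{-1,0,1\}$-valued function $U_c$ that avoids $Z$, is supported in $D_c\cup\{y_0\}$, and has $U_c(y_0)=1$. The functions
\[
U=U_1,\qquad R=R_1+\dots+R_J-U_2
\]
satisfy (a) and (b).
\end{proof}

\subsection{Completing the Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Take $A\ge60/\xi$. Choose $Z$ by Lemma~\ref{lem:cost}, and then $y_0,R,U$ by Lemma~\ref{lem:block}. Finally, choose $G$ by Lemma~\ref{lem:cost} for the family
\[
\mathcal Q=\{b_1R+b_2U:\ b_1,b_2\in\Z,\ |b_1|,|b_2|\le L^3\}.
\]
The advice is $(y_0,R,U,G)$. Fix a non-zero $r_1\in\cC$. On input a graph, the reduction computes $q$ and sets
\[
T(i,0,y)=\frac{L^2}2\bigl(1+R(y)\bigr)+q(i)U(y),\qquad
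T(i,r_1,y)=\one[i=0]\bigl(L+G(y)\bigr),
\]
with all other entries zero. By Lemma~\ref{lem:block}(a), $T(\cdot,0,y_0)=q$. For $y\ne y_0$, the entry $T(i,0,y)$ is $L^2$ if $R(y)=1$, is $0$ if $R(y)=-1$, and is within $L$ of $L^2/2$ otherwise. So $T$ is a table. The reduction draws the mask $\mu$ uniformly at random and outputs $(f,k)$. The claim for yes-instances follows from Lemma~\ref{lem:embedding}(a),(c).

\emph{The random mask.}
Put $\lambda=L^{-14}$. Call an unnormalized coefficient in a free row of $P$ \emph{weak} if its magnitude is at most $\lambda\sqrt N$. By \eqref{eq:free}, each coefficient in a free row is a fixed number plus $L^3/2$ times a sum of $N$ independent uniform signs. Its possible values are spaced $L^3$ apart, and each has probability at most $N^{-1/2}$. It is therefore weak with probability at most
\[
\bigl(2\lambda\sqrt N/L^3+1\bigr)N^{-1/2}\le\lambda .
\]
By Markov's inequality, with probability at least $0.99$ there are at most $100\lambda L^6N=100L^{-8}N$ weak coefficients. Assume that this holds and that the graph is a no-instance.

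Let $h$ be Boolean with $\dist(f,h)\le k^{-\xi}\le L^{-60}$, and put $d=h-P$. Then
\[
\|d\|_1\le L^{-54}N+L^2\le\gamma N .
\]
So every row of $d$ is small. Every row is also bounded in absolute value by $L^6+L^2\le2L^6$. We count the non-zero coefficients of $h$ in the two kinds of rows.

\emph{Free rows save little.}
If a coefficient of $h$ in a free row vanishes, then either the coefficient of $P$ is weak, or the coefficient of $d$ exceeds $\lambda\sqrt N$ in magnitude. By Parseval, the second case occurs at most
\[
\|d_{\omega,\pi}\|_2^2/\lambda^2\le2L^6\gamma N/\lambda^2=2L^{-16}N
\]
times in each row. Hence at most $101L^{-8}N$ coefficients of $h$ vanish in all free rows together.

\emph{The modification has a large spectrum.}
Let $e_\sigma$ be given by Lemma~\ref{lem:embedding}(d). It is a non-zero integer-valued function with $\|e_\sigma\|_\infty\le L^3+L^2\le2L^3$. Let $y\ne y_0$. If $R(y)=1$, then $P$ is identically $1$ on the fiber $(0,y)$, so $e_\sigma(y)\le0$. If $R(y)=-1$, then $P$ is identically $0$ there, so $e_\sigma(y)\ge0$. Thus $e_\sigma R\le0$ outside $y_0$, and Lemma~\ref{lem:block}(b) shows that $e_\sigma\notin\cF$. Since $e_\sigma$ is a linear combination of constrained rows of $d$,
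\begin{equation}\label{eq:dense}
\sum_{\omega\in\cC,\ \pi}\spar(d_{\omega,\pi})\ge\spar(e_\sigma)>L^{-7}N .
\end{equation}

\emph{Constrained rows cost more.}
By \eqref{eq:constrained}, for every $\sigma'\in\Sigma$ and $\pi\in\Omega$,
\[
P_{(\sigma',0),\pi}=\chi_\pi(r_1)\,G+\frac{L^3}2\one[\sigma'=0]\,R+\wt q(\sigma')\,U+\text{constant}.
\]
As $|\wt q|\le L^2$, this is $\pm(G+Q)$ plus a constant, for some $Q\in\mathcal Q$. A constant changes sparsity by at most one. Applying \eqref{eq:cost} to $\pm d_{\omega,\pi}$ gives, for every constrained row,
\[
\spar(h_{\omega,\pi})\ge\spar(P_{\omega,\pi})+\tfrac14L^{-1/4}\spar(d_{\omega,\pi})-5t\gamma N-2 .
\]
The last two terms contribute at most $L^6(5t\gamma N+2)\le L^{-8}N$ in total. Summing over all rows and using \eqref{eq:k} and \eqref{eq:dense}, we obtain
\[
\spar(h)\ge k+\tfrac14L^{-29/4}N-102L^{-8}N>k+L^{-8}N\ge k+L^{-14}k\ge k+k^{1-\xi}.
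\]
By Lemma~\ref{lem:embedding}(b), the same bound holds for $(-1)^h$.
\end{proof}

\section{Consequences for Learning and Verification}\label{sec:consequences}

It remains to translate the two reductions into the statements of the introduction.

\begin{corollary}[Formal statement of Theorem~\ref{thm:main}]\label{cor:learning}
Fix $\xi\in(0,1/2)$. Consider uniform inputs and deterministic labels $f$ that satisfy \eqref{eq:promise} with $\vartheta=1/k$ and $a=b=1$. Let $\varepsilon=1/k$ and $\delta=1/4$. The learner may use quantum examples, QSQs, membership queries, or the truth table of $f$.
\begin{enumerate}
\item If an efficient quantum algorithm is a $k^{1-\xi}$-agnostic learner for $\cS_k$ with hypotheses in $\cS_{\lfloor k+k^{1-\xi}\rfloor}$, then $\NP\subseteq\BQP/\poly$.
\item If an efficient quantum algorithm is a proper $k^{1/2-\xi}$-agnostic learner for $\cS_k$, then $\NP\subseteq\BQP$.
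\end{enumerate}
The same conclusions follow from an efficient verifier--prover pair with the respective guarantee.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:optimal} for Point 1, or Theorem~\ref{thm:half} for Point 2, with parameter $\xi/3$. Every normalized coefficient of $(-1)^f$ is a multiple of $2^{1-n}\ge1/k$, so the promise holds. The truth table has polynomial length, so all the listed oracles can be simulated efficiently, with negligible failure probability.

Run the learner and compute the truth table of its hypothesis $h$. Accept if $h$ has the permitted sparsity and $\dist(f,h)$ is at most $k^{-\xi/3}$ for Point 1, or at most $k^{-1/2-\xi/3}$ for Point 2.

In a yes-instance, $\opt\le k^{-1+\xi/3}$. With probability at least $3/4-o(1)$, the learner's error is then at most $k^{-2\xi/3}+1/k$ or $k^{-1/2-2\xi/3}+1/k$, respectively, and we accept. In a no-instance, an acceptable hypothesis exists with probability at most $0.01$. This decides an $\NP$-complete problem, using advice only in Point 1.

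Finally, an efficient verifier run together with its efficient honest prover is an efficient learner, by completeness.
\end{proof}

\begin{remark}
The hard functions have $k\ge2^{n-1}$, but the corollary also holds for learners that only handle $k\le n^c$, for any constant $c>0$. Add polynomially many irrelevant variables to $f$, and fix them at random in the hypothesis. This does not increase its sparsity. By Markov's inequality, it increases the error by more than a factor $k^{\xi/6}$ with probability $o(1)$, and the thresholds above absorb such a factor.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Apply the construction of Theorem~\ref{thm:optimal}, with parameter $\xi/2$, to the $6$-cycle padded with any sufficiently large number of isolated vertices. Fix a mask for which the conclusion for no-instances holds. Since $\E P\ne0$, the integer-valued function $1-2P$ has sparsity at most $\spar(P)\le k$. It equals $(-1)^f$ outside at most $L$ inputs, which form at most a $k^{-1+\xi/2}$ fraction. Its distance from every $\pm1$-valued function of sparsity at most $k$ therefore exceeds $k^{-\xi/2}-k^{-1+\xi/2}>k^{-\xi}$.
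\end{proof}

\end{document}
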